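# Influence Functions of Every Order: Minimax Rates for Entropies, Divergences and Mutual Informations of Many Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for estimating the average of a smooth information functional over $p$ Hölder densities. Throughout the polynomial range, our upper and lower bounds match up to constants that depend neither on $p$ nor on the Hölder constant $L$. For fixed $p$ and $L$, the rate is known to be set by the first two terms of the von Mises expansion and to have a single elbow. We show that this elbow is the first of infinitely many: for every $m$ there is a regime in which the $m$-th term sets the rate. This happens already for one density when $L$ grows with the sample size. We also find, up to constants, the smallest variance compatible with a prescribed bias, and the largest $p$ for which efficient estimation is possible.

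## 1 Introduction

Entropies, divergences and mutual informations are often needed as averages over many distributions. A conditional divergence or conditional mutual information given a categorical variable is an average over its categories. The entropy of a Markov chain is a sum over its edges. In machine learning on distributions, each image or document contributes a small sample from a density of its own. Averaging reduces variance but leaves bias unchanged, so these problems turn on how far the bias of a functional estimator can be reduced, and at what cost.

Influence functions are the standard tool for reducing bias. Kandasamy et al. [1] use the first term of the von Mises expansion to estimate functionals of one or two densities. For $s$-smooth densities in $d$ dimensions their error is $n^{-1/2}+n^{-2s/(2s+d)}$, and their lower bound is the classical rate $n^{-1/2}+n^{-4s/(4s+d)}$. The two parts of the classical rate come from the linear and quadratic terms of the expansion. Later terms have no effect on it, and Shannon entropy is no harder than $\int f^2$.

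In this paper we show that this picture depends on holding both the number of distributions and the Hölder constant fixed. Suppose we have $n$ observations from each of $p$ densities, which have Hölder constant $L$ and are bounded above and below. We prove that the minimax root mean squared error for their average entropy is of order

$$
\max_{m\ge1}\left(\frac{L^{(m-1)d/s}}{p\,n^m}\right)^{\theta_m},\qquad \theta_m=\frac{ms}{2ms+(m-1)d},\tag{1}
$$

whenever $pL^{d/s}$ is at most polynomial in $n/L^{d/s}$. For $p=L=1$, the terms $m=1,2$ give the classical rate. In general, each $m$ attains the maximum in some regime. Our contributions are the following.

1. We prove (1) for a general class of functionals, with arbitrary weights and unequal sample sizes (Corollary 4). The maximum runs up to the polynomial degree of the integrand, so smooth functionals form an infinite hierarchy of difficulty.
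2. Taking $p=1$ gives the sharp dependence on $L$ in the classical one- and two-sample problems, for $1\le L\le n^{s/d-\eta}$ and any fixed $\eta>0$.
3. We determine the bias–variance frontier of these classical problems down to any polynomially small bias (Theorem 5).
4. For fixed $L$, we obtain an asymptotically normal estimator with the efficient variance when $p=o(n^{4s/d-1})$. The parametric rate is unattainable when $p/n^{4s/d-1}\to\infty$ (Theorems 2 and 3).
5. For fixed $L$, we show that $O(\log p)$ observations per distribution suffice to estimate the average entropy with error $p^{-s/(2s+d)+\eta}$. With $o(\log p)$ observations no polynomial rate is possible (Theorem 6).

**History:** Bickel and Ritov [2] found the elbow for quadratic functionals. Birgé and Massart [3] and Laurent [4] treated general integral functionals of one density. Kerkyacharian and Picard [5] attained the lower bound at low smoothness by estimating the cubic term; see also [6, 7]. Two-sample results appear in [1, 8, 9]. These works keep the number of densities and the smoothness class fixed, and the rate in that case is not a contribution of this paper.

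Our estimator builds on the truncated multilinear statistics of [5, 6] and on the higher-order influence functions of Robins et al. [10]. Our lower bound combines the perturbations of [3] with priors that match moments, an idea used in [11, 12, 13]. Section 5 discusses further related work.

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$, and fix $s>0$ and $0<B'<1<B$. Put $\ell=\lceil s\rceil-1$.

**Definition (Bounded Hölder class).** For $L\ge1$, the class $\Sigma=\Sigma(s,L,B',B)$ consists of the $\ell$ times differentiable densities $f$ on $\mathcal X$ such that $B'\le f\le B$ and
$$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L\|x-y\|^{s-\ell}\qquad\text{for all }|\alpha|=\ell.$$

We write
$$\lambda=L^{d/s},\qquad \rho=n/\lambda .$$
A density in $\Sigma$ can oscillate by a constant amount on each of about $\lambda$ cells, and $\rho$ is the number of observations per cell.

Let $f=(f_1,\dots,f_r)\in\Sigma^r$. We study functionals

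$$
T(f)=\phi(I),\qquad I=\int\nu(u_1(x),\dots,u_q(x))\,dx.\tag{2}
$$

Here $u_a=f_a$ for $a\le r$. Each remaining $u_a$, if there are any, is a proper marginal of one of the $f_i$. We view a marginal as a density on $\mathcal X$ that is constant in the coordinates integrated out, so it also belongs to $\Sigma$.

The *degree* of a function is its total degree if it is a polynomial, and $\infty$ otherwise.

**Assumption.** The function $\nu$ is real analytic near $[B',B]^q$ and has degree $D\ge2$. The function $\nu_0(u_1,\dots,u_r)=\nu(u_1,\dots,u_r,1,\dots,1)$ also has degree $D$. The function $\phi$ is infinitely differentiable, with $\phi'\ne0$, near the interval $\nu([B',B]^q)$.

The condition on $\nu_0$ is automatic when no marginals appear. Constants $c,C$ may depend on $s,d,B',B$, the functional, and any parameter fixed in the statement being proved. They never depend on $L$, $p$, the weights or the sample sizes.

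We observe independent tuples $O_i=(X_{1i},\dots,X_{ri})$, $i\le n$, with independent entries $X_{ai}\sim f_a$. For $a>r$ we obtain $X_{ai}\sim u_a$ by overwriting the appropriate coordinates with auxiliary uniform variables. Define
$$
\tilde\psi_i=\phi'(I)\sum_{a=1}^q\Big\{\partial_a\nu(u(X_{ai}))-\int\partial_a\nu(u)\,u_a\Big\},\qquad \psi(O_i;f)=\mathbb E[\tilde\psi_i\mid O_i].
$$
By the chain rule, $\psi$ is the sum of the influence functions of $T$ with respect to $f_1,\dots,f_r$. It is uniformly bounded.

Let $\hat u$ be any function with values in $[B',B]^q$. Put $\delta=u-\hat u$, $\hat I=\int\nu(\hat u)$ and $J=I-\hat I$. The von Mises expansion of order $M$ is

$$
J=\sum_{m=1}^M\ \sum_{\mathbf a\in[q]^m}\int c_{\mathbf a}\prod_{i=1}^m\delta_{a_i}+\mathrm{rem}_M,\qquad c_{\mathbf a}=\frac{\partial_{a_1}\cdots\partial_{a_m}\nu(\hat u)}{m!}.\tag{3}
$$

Cauchy's estimates and Taylor's theorem give a constant $C$, independent of $m$ and $M$, such that

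$$
\sum_{\mathbf a\in[q]^m}\|c_{\mathbf a}\|_\infty\le C^m,\qquad |\mathrm{rem}_M|\le\Big(C\sum_a\|\delta_a\|_{M+1}\Big)^{M+1}.\tag{4}
$$

For many distributions, we have independent groups $z=1,\dots,p$. Group $z$ has its own tuple $f^{(z)}\in\Sigma^r$ and sample size $n_z$, and we put $\rho_z=n_z/\lambda$. Given weights $w_z>0$, the target and its minimax risk are
$$
\Theta=\sum_z w_zT(f^{(z)}),\qquad \mathcal R^*=\inf_{\hat\Theta}\ \sup_{f^{(1)},\dots,f^{(p)}\in\Sigma^r}\big(\mathbb E(\hat\Theta-\Theta)^2\big)^{1/2}.
$$
The design is *balanced* if $w_z=1/p$ and $n_z=n$ for all $z$.

## 3 Estimating Functionals

We first construct an estimator $\hat T_b$ of $T(f)$ whose bias is of a prescribed order $b$.

Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. Let $K_j$ be its kernel. Fix an order $M\ge2$ and an integer fold size $n_0$ with $\lambda\le n_0\le n/(2M)$. Set
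$$\varepsilon=(\lambda/n_0)^{s/(2s+d)},$$
and let $j_0$ be the least integer with $2^{j_0d}\ge n_0\varepsilon^2$. Then $j_0\ge0$ and

$$
L2^{-j_0s}\le\varepsilon,\qquad 2^{j_0d}/n_0\le2^d\varepsilon^2.\tag{5}
$$

Split the observations into two halves. The pilot $\hat u_a$ is the average of $K_{j_0}(\cdot,X_{ai})$ over the first half, clipped to $[B',B]$. We decompose its error by scale as $\delta_a=\sum_{t\ge0}\delta_{a,t}$, where
$$
\delta_{a,0}=\Pi_{j_0}u_a-\hat u_a,\qquad \delta_{a,t}=(\Pi_{j_0+t}-\Pi_{j_0+t-1})u_a\quad(t\ge1).
$$

A *fold* is a set $F$ of $n_0$ indices in the second half. Replacing each $\Pi_ju_a$ by $n_0^{-1}\sum_{i\in F}K_j(\cdot,X_{ai})$ gives an estimate $\hat\delta^F_{a,t}$ that is unbiased given the pilot. A *block* is a subset of the second half that contains $M$ disjoint folds $F_1,\dots,F_M$. For $m\le M$ and $t\in\mathbb N_0^m$, let
$$
\hat S_m(t)=\sum_{\mathbf a\in[q]^m}\int c_{\mathbf a}\prod_{i=1}^m\hat\delta^{F_i}_{a_i,t_i}.
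$$

The conditional means of these statistics sum over $t$ to the $m$-th term of (3), and we must decide which $t$ to keep. Write $|t|=\sum_it_i$, and let $g(t)=\max_it_i-|t|/m$ measure the imbalance of $t$. For a given $|t|$, imbalanced terms cost less variance, so we keep more of them:

$$
\mathcal T_m(U)=\{t\in\mathbb N_0^m:\ |t|\le U+g(t)\}.\tag{6}
$$

This choice avoids logarithmic losses. Define $U_m$ by $\varepsilon^m2^{-sU_m}=b$. From a block $\mathcal B$ we estimate $J$ by

$$
Y(b)=\sum_a\Big\{\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\partial_a\nu(\hat u(X_{ai}))-\int\partial_a\nu(\hat u)\,\hat u_a\Big\}+\sum_{m=2}^M\ \sum_{t\in\mathcal T_m(U_m)}\hat S_m(t).\tag{7}
$$

The first sum is the usual influence function correction. Let $\hat J_1$ be $Y(b)$ computed with the entire second half as its block.

If $\phi$ is not affine, we also need estimates of the powers of $J$. For this we take $n_0=\lfloor n/(2M^2)\rfloor$, so that there are $M$ disjoint blocks. Let $b_y=\varepsilon2^{-y}$, and let $y_*$ be the least integer $y\ge0$ with $b_y\le b$. Put $Z_0=Y(b_0)$ and $Z_y=Y(b_y)-Y(b_{y-1})$ for $y\ge1$. Write $Z^{(i)}_y$ for the version computed from block $i$. For $2\le l\le M$, define

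$$
\hat J_l=\sum_y\prod_{i=1}^lZ^{(i)}_{y_i},\qquad\text{summed over }y\in\{0,\dots,y_*\}^l\text{ with }\prod_ib_{y_i}\ge\frac b{(y_*+1)^M}.\tag{8}
$$

The preliminary estimator is
$$
\hat T^{(1)}=\phi(\hat I)+\sum_{l=1}^M\frac{\phi^{(l)}(\hat I)}{l!}\hat J_l .
$$
Exchanging the halves gives $\hat T^{(2)}$. We average the two, weighting each by the size of the half used for its corrections, and take the expectation over the auxiliary uniforms. The result is $\hat T_b$. For many distributions we use
$$\hat\Theta=\sum_zw_z\hat T^{(z)}_{b_z},$$
where the bias levels $b_z$ are given in Appendix C.

**Examples:** Table 1 lists some functionals that satisfy our assumption. Taking the groups to be the values of a categorical variable gives a conditional version of each.

| Functional | $\phi(y)$ | $\nu$ | $D$ |
|---|---|---|---|
| Shannon entropy | $y$ | $-u\log u$ | $\infty$ |
| Tsallis entropy | $(1-y)/(\alpha-1)$ | $u^\alpha$ | $\alpha$ if $\alpha\in\{2,3,\dots\}$, otherwise $\infty$ |
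| Rényi entropy | $(\log y)/(1-\alpha)$ | $u^\alpha$ | as for Tsallis entropy |
| $L_2^2$ divergence | $y$ | $(u_1-u_2)^2$ | $2$ |
| KL divergence | $y$ | $u_1\log(u_1/u_2)$ | $\infty$ |
| Hellinger divergence | $2-2y$ | $\sqrt{u_1u_2}$ | $\infty$ |
| Rényi divergence | $(\log y)/(\alpha-1)$ | $u_1^\alpha u_2^{1-\alpha}$ | $\infty$ |
| Mutual information | $y$ | $f_{XY}\log\frac{f_{XY}}{f_Xf_Y}$ | $\infty$ |
| Conditional mutual information | $y$ | $f_{XYZ}\log\frac{f_{XYZ}f_Z}{f_{XZ}f_{YZ}}$ | $\infty$ |

*Table 1: Functionals of the form (2) and their degrees. Here $\alpha\ne0,1$.*

## 4 Analysis

The $m$-th term of the expansion enters our results through two quantities:

$$
e_m(n)=\Big(\frac{\lambda^{m-1}}{n^m}\Big)^{\theta_m},\qquad V_m(b)=b^2\Big(\frac{e_m(n)}b\Big)^{1/\theta_m}=\frac1n\Big(\frac{b^{-d/(ms)}}{\rho}\Big)^{m-1}.\tag{9}
$$

Let $V(b)=\max_{1\le m\le D}V_m(b)$ and $W(b)=\max_{2\le m\le D}V_m(b)$, where $m$ always denotes a finite integer. Since $V_1(b)=1/n$, we have $V=\max(1/n,W)$. Given $\Gamma\ge1$, we run the estimator with
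$$M=\lceil\Gamma(2s+d)/s\rceil,\qquad n_0=\lfloor n/(2M^2)\rfloor .$$

**Theorem 1 (Bias and variance of $\hat T_b$).** Fix $\Gamma\ge1$. There is a constant $C$ such that, if $\rho\ge C$ and $\rho^{-\Gamma}\le b\le1$, then for every $f\in\Sigma^r$,
$$\hat T_b=T(f)+\frac1n\sum_{i=1}^n\psi(O_i;f)+\mathrm{Rem},$$
where
$$
|\mathbb E\,\mathrm{Rem}|\le Cb,\qquad \mathbb V(\mathrm{Rem})\le C\Big(b^2+W(b)+\frac{\rho^{-s/(2s+d)}}n\Big).
$$
In particular, $\hat T_b$ has bias at most $Cb$ and variance at most $C(b^2+V(b))$.

We now turn to many distributions. Define

$$
R_m=\Big(\sum_z\big(w_z\,e_m(n_z)\big)^{1/(1-\theta_m)}\Big)^{1-\theta_m}.\tag{10}
$$

Then $R_1=(\sum_zw_z^2/n_z)^{1/2}$ is the parametric rate. In a balanced design, $R_m$ is the $m$-th term of (1).

**Theorem 2 (Convergence and asymptotic normality of $\hat\Theta$).**

(a) Fix $\Gamma\ge1$. There is a constant $C$ such that, if $\rho_z\ge\max\{C,(p\lambda)^{1/\Gamma}\}$ for all $z$, then for suitable $b_z$,
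$$\sup\ \big(\mathbb E(\hat\Theta-\Theta)^2\big)^{1/2}\le C\max_{m\le D}R_m.$$

(b) Consider a sequence of balanced designs with $np=o(\rho^{4s/d})$. Suppose that $\sigma^2=p^{-1}\sum_z\mathbb V\,\psi(O;f^{(z)})$ stays bounded away from zero. Then, for suitable $b_z$,
$$\sqrt{np}\,(\hat\Theta-\Theta)/\sigma\ \xrightarrow{\ d\ }\ \mathcal N(0,1).$$

The variance of $\psi$ is a Lipschitz function of $u$ in $L_1$. Substituting the pilots therefore estimates $\sigma^2$ consistently, which gives asymptotic confidence intervals.

The next theorem shows that no order can be left out of the maximum. It places no restriction on $p$.

**Theorem 3 (Lower bound).** For each $m\le D$ there are $c_m,C_m>0$ such that $\mathcal R^*\ge c_mR_m$ whenever $\min_z\rho_z\ge C_m$.

The idea is to perturb the densities on $k$ cells with amplitude $a\asymp Lk^{-s/d}$. Two priors on the perturbations that agree in their first $m-1$ moments still separate the functional by about $a^m$. Only cells holding at least $m$ observations can distinguish the priors, and the total information in a balanced design is about $pk(na^2/k)^m$. Setting this equal to one gives $a^m\asymp R_m$.

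**Corollary 4 (Minimax rate).** Fix $\Gamma\ge1$. There is a constant $C$ such that, if $\rho_z\ge\max\{C,(p\lambda)^{1/\Gamma}\}$ for all $z$, then
$$\mathcal R^*\asymp\max_{m\le D}R_m .$$

To see which order dominates in a balanced design, write $p\lambda=\rho^\gamma$. Then $R_m=\rho^{-(\gamma+m)\theta_m}$, and $R_{m+1}>R_m$ exactly when $\gamma$ exceeds

$$
\gamma_m=m^2-m-1+2m(m+1)\frac sd.\tag{11}
$$

This sequence is strictly increasing. Hence, for $D=\infty$ and $m\ge2$, order $m$ alone sets the rate on the interval $\gamma_{m-1}<\gamma<\gamma_m$. The first elbow is $\gamma_1=4s/d-1$. The classical problem has $\gamma=0$, where only this elbow is visible, at $s=d/4$.

For example, take a single Lipschitz density in four dimensions, so that $\gamma_1,\gamma_2,\gamma_3=0,4,11$. The quadratic term sets the rate for its entropy when $L\le n^{1/5}$, and the cubic term does so when $n^{1/5}\le L\le n^{11/48}$. The later elbows accumulate at $L=n^{1/4}$.

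It also follows that, for integer $\alpha\ge2$ and $\gamma>\gamma_\alpha$, the Rényi entropy of order $\alpha$ is polynomially easier to estimate than that of order $\alpha+1$. It is then polynomially easier than Shannon entropy as well.

All the orders appear even for $p=L=1$ if we constrain the bias. Let $V^*(b)$ be the infimum of $\sup_f\mathbb V_f\hat T$ over all estimators satisfying $\sup_f|\mathbb E_f\hat T-T(f)|\le b$, with both suprema taken over $\Sigma^r$.

**Theorem 5 (Bias–variance frontier).** Fix $\Gamma\ge1$. There are $c,C>0$ such that, if $\rho\ge C$ and $\rho^{-\Gamma}\le b\le c\max_{m\le D}e_m(n)$, then
$$V^*(b)\asymp\max_{m\le D}\ \frac1n\Big(\frac{b^{-d/(ms)}}\rho\Big)^{m-1}.$$

The elbows of this frontier are at $b=\rho^{-m(m+1)s/d}$ for $1\le m<D$.

Finally, we consider the limit $\gamma\to\infty$, in which the order of the estimator grows.

**Theorem 6 (Logarithmically many observations).** Consider balanced designs with $\phi$ affine and $D=\infty$, and let $P=p\lambda\ge2$.

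(a) For each $\eta>0$ there is a constant $C$ such that $\rho\ge C\log P$ implies $\mathcal R^*\le CP^{-s/(2s+d)+\eta}$.

(b) If $\rho\to\infty$ and $\log\rho=o(\log P)$, then $\mathcal R^*\ge P^{-s/(2s+d)-o(1)}$.

(c) For Shannon entropy, if $n=o(\log p)$, then $\mathcal R^*\ge p^{-o(1)}$.

## 5 Comparison with Other Approaches

The data-split and leave-one-out entropy estimators of [1] have bias $\mathbb E\,\mathrm{KL}(f\|\hat f)$ when the pilot $\hat f$ is a density. For fixed $L$, the standard lower bound for density estimation makes this at least of order $n^{-2s/(2s+d)}$ in the worst case. An average of such estimators can therefore attain the parametric rate only if $p\lesssim n^{(2s-d)/(2s+d)}$, which is below $n$ at every smoothness. The true threshold is $n^{4s/d-1}$.

Higher-order corrections are set aside in [1] partly because of their cost. For fixed $\Gamma$, our estimator uses polylogarithmically many statistics $\hat S_m(t)$, and each is supported on $O(n)$ dyadic cubes. For one draw of the auxiliary uniforms, which suffices for the rates, it needs $n\,\mathrm{polylog}\,n$ integrals over cubes. When $s\le1$ the integrands are constant.

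Robins et al. [10] use influence functions of high order to compensate for a poorly estimated nuisance function. The rate they seek to attain in that way is the one set by the quadratic term. Here the higher terms change the minimax rate itself.

The exponent $\theta_m$ has appeared before. For $d=1$ and even $m$, Lepski, Nemirovski and Spokoiny [11] showed that $n^{-\theta_m}$ is the rate for estimating the $L_m$ norm in white noise, a functional that is singular at zero. Polynomials of growing degree are likewise used for singular integrands in [12, 13, 14]. For discrete distributions, the sample complexity of Rényi entropy of integer order is known to increase with the order [15]. Our functionals have no singularity on the class, and a finite order is selected by the balance between smoothness and the number of cells.

Polyanskiy and Wu [16] show by duality that, under general conditions, the risk for a separable functional is determined by a bias–variance problem for a single coordinate. Theorem 5 solves the corresponding problem for the functionals (2), although our proofs do not use duality. Bias–variance lower bounds for other nonparametric problems appear in [17, 18].

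Finally, averaging over many groups is a nonparametric form of the incidental parameter problem [19]. With finite-dimensional group parameters, successive bias corrections improve the permissible growth of $p$ [20]. In our setting the smoothness limits what any correction can achieve.

## 6 Conclusion

We have found the minimax rate for smooth information functionals jointly in the sample sizes, the number of distributions and the Hölder constant. For a non-polynomial integrand, every term of the von Mises expansion determines this rate in some regime. Our estimator uses $s$, $L$, $B'$ and $B$, and we have not addressed adaptation to them. Beyond the polynomial range we have identified the leading exponent only, and the exact rate there remains open.

## References

[1] K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman and J. Robins. Influence functions for machine learning: nonparametric estimators for entropies, divergences and mutual informations. arXiv:1411.4342, 2014.

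[2] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.

[3] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.

[4] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 1996.

[5] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.

[6] E. Tchetgen, L. Li, J. Robins and A. van der Vaart. Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.*, 2008.

[7] R. Mukherjee, E. Tchetgen Tchetgen and J. Robins. Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249, 2015.

[8] A. Krishnamurthy, K. Kandasamy, B. Póczos and L. Wasserman. Nonparametric estimation of Rényi divergence and friends. *ICML*, 2014.

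[9] T. Berrett and R. Samworth. Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.*, 2023.

[10] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[12] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[13] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.

[14] Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, 2020.

[15] J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inform. Theory*, 2017.

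[16] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[17] M. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, 1995.

[18] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.

[19] J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[20] G. Dhaene and K. Jochmans. Split-panel jackknife estimation of fixed-effect models. *Rev. Econ. Stud.*, 2015.

[21] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

# Appendix

## A Auxiliary Results

The kernel $K_j(x,y)$ is bounded by $C2^{jd}$ and vanishes unless $x$ and $y$ lie in the same cube. Hence the $\Pi_j$ are uniformly bounded on $L_\infty$. Comparing $u_a$ with its Taylor polynomial on each cube gives

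$$
\|u_a-\Pi_ju_a\|_\infty\le CL2^{-js}.\tag{12}
$$

The ranges of the $\Pi_j$ are nested, so $\Pi_j-\Pi_{j-1}$ is also an orthogonal projection.

We measure the quality of the pilot by
$$\Lambda=1+\varepsilon^{-1}\sum_a\|\delta_a\|_{2M+2}.$$

**Lemma 7 (Pilot).** There is a constant $C$, independent of $M$, such that
$$\|\delta_{a,t}\|_{2M+2}\le C\Lambda\varepsilon2^{-st}\quad(t\ge0),\qquad (\mathbb E\Lambda^Q)^{1/Q}\le C(1+Q/M)\quad(Q\ge2M+2).$$

*Proof.* By (5) and (12), $\|\delta_{a,t}\|_\infty\le C\varepsilon2^{-st}$ for $t\ge1$, and $|\delta_{a,0}|\le|\delta_a|+C\varepsilon$. This gives the first bound.

Before clipping, $\hat u_a(x)$ is an average of at least $Mn_0$ independent variables. Their absolute values and their variances are at most $C2^{j_0d}$. Clipping does not increase the error. The moment form of Bernstein's inequality, with (5) and (12), gives
$$
(\mathbb E|\delta_a(x)|^Q)^{1/Q}\le C\big(\varepsilon+\varepsilon\sqrt{Q/M}+\varepsilon^2Q/M\big).
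$$
Raise this to the power $Q$, integrate over $x$, and use $\|\delta_a\|_{2M+2}\le\|\delta_a\|_Q$. ∎

**Lemma 8 (Truncation).** For $m\ge2$ and every real $U$, each $t\in\mathcal T_m(U)$ has $|t|\le mU$, and
$$
\sum_{t\notin\mathcal T_m(U)}2^{-s|t|}\le C_m2^{-sU},\qquad \sum_{t\in\mathcal T_m(U)}2^{\frac d2(|t|-\max_it_i)}\le C_m2^{\frac d2(1-\frac1m)U}.
$$

*Proof.* The first claim follows from $g(t)\le(1-1/m)|t|$.

Let $h\ge0$ be an integer. If $|t|=y$ and $h\le g(t)<h+1$, then every coordinate of $t$ is within $m(h+1)$ of $y/m$. So there are at most $C_m(h+1)^m$ such $t$.

If $t\notin\mathcal T_m(U)$, then $y>U+h$. Summing over $y$ bounds the first sum by $C_m\sum_h(h+1)^m2^{-s(U+h)}$.

If $t\in\mathcal T_m(U)$, then $y\le U+h+1$. Also $|t|-\max_it_i\le(1-1/m)y-h$. Summing over $y$ bounds the second sum by
$$C_m2^{\frac d2(1-\frac1m)U}\sum_h(h+1)^m2^{-dh/(2m)}.$$
Both series in $h$ converge. ∎

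Write $H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. This is at most the KL divergence and is subadditive over products. The next lemma is standard; see [18] for sharper forms of part (a).

**Lemma 9 (Two mixtures).** Suppose $H^2=H^2(P_0,P_1)\le1/2$.

(a) Every statistic $S$ with finite variances satisfies $(\mathbb E_1S-\mathbb E_0S)^2\le4H^2(\mathbb V_0S+\mathbb V_1S)$.

(b) Let $P_i$ be the law of the data under a prior $\pi_i$. Suppose the two prior means of $\Theta$ differ by at least $\Delta$, and both prior standard deviations are at most $v$. Then $\mathcal R^*\ge\Delta/4-v/2$.

*Proof.* Let $\Delta_S$ be the difference of the means of $S$, and let $\bar S$ be their midpoint. Apply Cauchy–Schwarz to
$$\Delta_S=\int(S-\bar S)(\sqrt{dP_1}-\sqrt{dP_0})(\sqrt{dP_1}+\sqrt{dP_0}).$$
This gives $\Delta_S^2\le2H^2(\mathbb V_0S+\mathbb V_1S+\Delta_S^2/2)$, and (a) follows.

Suppose an estimator has maximal root mean squared error $\mathcal R$. Its means under $P_0$ and $P_1$ differ by at least $\Delta-2\mathcal R$, and its standard deviations are at most $\mathcal R+v$. Part (a) gives $\Delta-2\mathcal R\le2(\mathcal R+v)$, which proves (b). ∎

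We also record that, for $M=\lceil\Gamma(2s+d)/s\rceil$ and $\rho\ge1$,

$$
e_m(n)\le\rho^{-\Gamma}\quad\text{and}\quad V_m(b)\le b^2\qquad\text{whenever }m>M\text{ and }b\ge\rho^{-\Gamma}.\tag{13}
$$

Indeed, $e_m(n)=(\lambda\rho^m)^{-\theta_m}$, $\lambda\ge1$ and $\theta_m\ge s/(2s+d)$.

## B Analysis of the Estimator

In this appendix and the next, $\mathbb E'$ and $\mathbb V'$ denote mean and variance given the pilot.

**Lemma 10 (One multilinear term).** There is a constant $C$, independent of $m$ and $M$, such that for $2\le m\le M$,
$$
|\mathbb E'\hat S_m(t)|\le(C\Lambda\varepsilon)^m2^{-s|t|},\qquad \big(\mathbb V'\hat S_m(t)\big)^{1/2}\le\frac{C^m(\Lambda\varepsilon)^{m-1}}{\sqrt{n_0}}\,2^{\frac d2(|t|-\max_it_i)}.
$$

*Proof.* The folds are independent, so $\mathbb E'\hat S_m(t)=\sum_{\mathbf a}\int c_{\mathbf a}\prod_i\delta_{a_i,t_i}$. The first bound follows from Hölder's inequality, (4) and Lemma 7.

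For the second, fix $\mathbf a$ and put $\xi_i=\hat\delta^{F_i}_{a_i,t_i}-\delta_{a_i,t_i}$. These random functions are independent and centred. For every $x$ and every fixed $G\in L_2$,

$$
\mathbb E'\xi_i(x)^2\le C\varepsilon^22^{dt_i},\qquad \mathbb E'\Big(\int G\xi_i\Big)^2\le\frac{B\|G\|_2^2}{n_0}.\tag{14}
$$

The first inequality follows from the kernel bound and (5). The second holds because $\int G\xi_i$ is a centred sample mean of an orthogonal projection of $G$.

The centred version of $\int c_{\mathbf a}\prod_i(\delta_{a_i,t_i}+\xi_i)$ is the sum, over nonempty $A\subseteq[m]$, of
$$\int c_{\mathbf a}\prod_{i\in A}\xi_i\prod_{i\notin A}\delta_{a_i,t_i}.$$
Choose $i^*\in A$ with the largest $t_i$. Condition on the other folds and apply the second inequality in (14) to $\xi_{i^*}$. Then use independence and the first inequality for the remaining $\xi_i$, and Hölder's inequality for the $\delta$ factors. The second moment of the term is at most
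$$
\frac{B\|c_{\mathbf a}\|_\infty^2}{n_0}\,(C\Lambda\varepsilon)^{2(m-|A|)}\prod_{i\in A\setminus\{i^*\}}C\varepsilon^22^{dt_i}.
$$
We have $\sum_{i\in A\setminus\{i^*\}}t_i\le|t|-\max_it_i$. Sum the square roots over $A$ and $\mathbf a$, and apply (4). ∎

**Proof of Theorem 1.** Here $M$ is a constant, $n_0\asymp n$ and $\varepsilon\asymp\rho^{-s/(2s+d)}$. In particular, $\varepsilon^M\le Cb$ and $y_*\le C\log\rho$. In this proof, $A\lesssim A'$ means $A\le C\Lambda^CA'$.

*Step 1: the integral.* Let $b'\in\{b,b_0,\dots,b_{y_*}\}$. Then $b'\ge\min(\varepsilon,b/2)$, so (4) gives $|\mathrm{rem}_M|\lesssim\varepsilon^{M+1}\lesssim b'$. The first sum in (7) is conditionally unbiased for the linear term of (3), and its variance is at most $C/n$.

Terms with $m>D$ vanish. For the others, Lemmas 8 and 10 show that the order $m$ part of $Y(b')$ has conditional bias $\lesssim\varepsilon^m2^{-sU_m}=b'$. By the triangle inequality in $L_2$, its conditional variance is
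$$
\lesssim\frac{\varepsilon^{2(m-1)}}n\Big(\frac{\varepsilon^m}{b'}\Big)^{\frac{(m-1)d}{ms}}=\frac1n\Big(\varepsilon^{(2s+d)/s}\,b'^{\,-d/(ms)}\Big)^{m-1}\lesssim V_m(b').
$$
Therefore

$$
|\mathbb E'Y(b')-J|\lesssim b',\qquad \mathbb V'Y(b')\lesssim V(b'),\tag{15}
$$

and the second sum in (7) has conditional variance $\lesssim W(b')$.

*Step 2: the powers.* Let $2\le l\le M$. Since $|J|\lesssim\varepsilon$, (15) gives $|\mathbb E'Z_y|\lesssim b_y$ and $\mathbb V'Z_y\lesssim V(b_y)$.

Without its restriction on $\prod_ib_{y_i}$, the sum (8) would have conditional mean $(\mathbb E'Y(b_{y_*}))^l$. This differs from $J^l$ by $\lesssim b$. The restriction removes at most $(y_*+1)^M$ terms, each with mean $\lesssim\bar b$ in absolute value, where $\bar b=b/(y_*+1)^M$. Hence
$$|\mathbb E'\hat J_l-J^l|\lesssim b.$$

For the variance we use

$$
V(\beta)V(\beta')\le n^{-1}V(\beta\beta')\qquad(0<\beta,\beta'\le1).\tag{16}
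$$

To check this, note that $V_m(\beta)=n^{-1}\rho^{1-m}\beta^{-(1-1/m)d/s}$. Since $\rho\ge1$, it follows that $V_m(\beta)V_{m'}(\beta')\le n^{-1}V_{\max(m,m')}(\beta\beta')$.

The blocks are independent and $n^{-1}\le\varepsilon^2$. For each $y$ kept in (8), inequality (16) therefore gives
$$
\mathbb V'\prod_iZ^{(i)}_{y_i}=\sum_{\emptyset\ne A\subseteq[l]}\ \prod_{i\in A}\mathbb V'Z^{(i)}_{y_i}\prod_{i\notin A}\big(\mathbb E'Z^{(i)}_{y_i}\big)^2\lesssim\varepsilon^{2(l-1)}V(\bar b).
$$
Here we used that $V$ is nonincreasing and that $\prod_{i\in A}b_{y_i}\ge\bar b$. Moreover, $V(\bar b)\le(y_*+1)^{Md/s}V(b)$. Summing standard deviations over $y$, we obtain
$$\mathbb V'\hat J_l\lesssim\varepsilon^2(\log\rho)^CV(b)\lesssim\varepsilon V(b).$$

*Step 3: the remainder.* Let $\mathrm{Rem}^{(1)}$ be $\hat T^{(1)}-T(f)$ minus the average of $\tilde\psi_i$ over the second half. The Taylor expansion of $\phi$ at $\hat I$ has remainder at most $C|J|^{M+1}\lesssim b$. With Steps 1 and 2, this gives $|\mathbb E'\mathrm{Rem}^{(1)}|\lesssim b$.

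Since $\|\phi'(\hat I)\partial_a\nu(\hat u)-\phi'(I)\partial_a\nu(u)\|_2\lesssim\varepsilon$, the linear terms contribute $\lesssim\varepsilon^2/n$ to the conditional variance. Thus
$$\mathbb V'\mathrm{Rem}^{(1)}\lesssim\varepsilon^2/n+W(b)+\varepsilon V(b)\lesssim W(b)+\varepsilon/n.$$

By Lemma 7, every fixed moment of $\Lambda$ is bounded. The law of total variance now gives the stated bounds for $\mathrm{Rem}^{(1)}$. The same bounds hold with the halves exchanged, and hence for the weighted average.

Finally, taking the expectation over the auxiliary uniforms turns $\tilde\psi_i$ into $\psi(O_i;f)$. It preserves the mean of the remainder and does not increase its variance. ∎

## C Proofs of Upper Bounds for Many Distributions

**Proof of Theorem 2.** (a) For each $m$, define

$$
\omega_{z,m}=\big(w_ze_m(n_z)/R_m\big)^{1/(1-\theta_m)},\qquad b_{z,m}=e_m(n_z)\,\omega_{z,m}^{\theta_m}.\tag{17}
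$$

Write $V_{z,m}$ for $V_m$ at sample size $n_z$. By (9) and (10),

$$
\sum_z\omega_{z,m}=1,\qquad w_zb_{z,m}=R_m\omega_{z,m},\qquad w_z^2V_{z,m}(b_{z,m})=R_m^2\omega_{z,m}.\tag{18}
$$

Let $M'=\min(M,D)$ and choose
$$b_z=\max\Big\{(pn_z)^{-1/2},\ \max_{m\le M'}b_{z,m}\Big\}.$$
Since $pn_z=p\lambda\rho_z\le\rho_z^{\Gamma+1}$, we have $\rho_z^{-\Gamma}\le b_z\le1$. So Theorem 1 applies to every group.

Cauchy–Schwarz gives $\sum_zw_z(pn_z)^{-1/2}\le R_1$. With (18), the bias of $\hat\Theta$ is at most
$$C\sum_zw_zb_z\le C\sum_{m\le M'}R_m.$$
Each $V_{z,m}$ is nonincreasing. By independence, (13) and (18),
$$
\mathbb V\hat\Theta\le C\sum_zw_z^2\Big(b_z^2+\sum_{m\le M'}V_{z,m}(b_{z,m})\Big)\le C\Big(\sum_zw_zb_z\Big)^2+C\sum_{m\le M'}R_m^2 .
$$
As $M'$ is a constant, this proves (a).

(b) Let every $b_z$ equal the geometric mean $b$ of $\rho^{-2s/d}$ and $(np)^{-1/2}$. The hypothesis implies that $\rho\to\infty$, $npb^2\to0$ and $b^{-d/(2s)}/\rho\to0$. By (9), the last limit gives $nW(b)\to0$.

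Apply Theorem 1 with $\Gamma=\max(1,2s/d)$. The average of the $p$ independent remainders has second moment at most $Cb^2+o(1/(np))=o(1/(np))$. The leading term is an average of $np$ independent, centred and uniformly bounded variables, so Lindeberg's theorem applies. ∎

**Proof of Theorem 6(a).** We may take $\phi$ to be the identity. Let $M=\max(2,\lceil\log P\rceil)$ and $n_0=\lfloor n/(2M)\rfloor$. Taking the constant in $\rho\ge C\log P$ large ensures that $n_0\ge\lambda$ and makes $\varepsilon$ smaller than any prescribed constant.

In each group use $\hat I+Y$. Here $Y$ is (7) with every $\mathcal T_m(U_m)$ replaced by $\{t:|t|\le U\}$, where $2^U=P^{1/(2s+d)}$. For $0<\kappa<s$,
$$
\sum_{|t|>U}2^{-s|t|}\le\frac{2^{-(s-\kappa)U}}{(1-2^{-\kappa})^m},\qquad \sum_{|t|\le U}2^{d|t|/2}\le\frac{2^{(d/2+\kappa)U}}{(1-2^{-\kappa})^m}.
$$
By (4) and Lemma 10, with constants independent of $M$,
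$$
|\mathbb E'Y-J|\le2^{-(s-\kappa)U}\sum_{m=2}^M(C_\kappa\Lambda\varepsilon)^m+(C\Lambda\varepsilon)^{M+1},
$$
$$
(\mathbb V'Y)^{1/2}\le\frac{C_\kappa2^{(d/2+\kappa)U}}{\sqrt{n_0}}\sum_{m=1}^M(C_\kappa\Lambda\varepsilon)^{m-1}.
$$

Lemma 7 with $Q=2M+2$ gives $(\mathbb E\Lambda^{2m})^{1/2}\le C^m$ for $m\le M+1$. For small $\varepsilon$, both sums are therefore bounded in $L_2$, and the Taylor remainder has $L_2$ norm at most $e^{-M}\le1/P$.

Now average over the groups and use $pn_0\ge P$. The root mean squared error is at most
$$
C_\kappa\big(2^{-(s-\kappa)U}+P^{-1}+P^{-1/2}2^{(d/2+\kappa)U}\big)\le C_\kappa P^{-(s-\kappa)/(2s+d)}.
$$
Choose $\kappa\le(2s+d)\eta$. ∎

## D Proofs of the Lower Bounds

For $m\ge2$ and $i\in\{0,1\}$, let $\mu_i$ be the law of $N/m$, where $N\sim\mathrm{Binomial}(m,1/2)$ is conditioned on $N\equiv i\pmod 2$. By the mean value theorem for finite differences, every smooth $F$ satisfies

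$$
\int F\,d(\mu_0-\mu_1)=2^{1-m}\sum_{j=0}^m(-1)^j\binom mjF(j/m)=2^{1-m}(-1/m)^mF^{(m)}(\xi)\tag{19}
$$

for some $\xi\in[0,1]$. In particular, $\mu_0$ and $\mu_1$ share their first $m-1$ moments. Also $\mu_0(\{0\})=2^{1-m}$.

We also need a bump function. Take a nonzero smooth $\zeta\ge0$ with compact support in $(0,1)$, and let
$$\bar h(y)=\zeta(4y)-\tfrac12\zeta(2y-1),\qquad h(x)=\prod_{i=1}^d\bar h(x_i).$$
Then $\int\bar h^m=\big(\tfrac14+\tfrac12(-\tfrac12)^m\big)\int\zeta^m$. So $h$ integrates to zero in each coordinate, while $\int h^m>0$ for every $m\ge2$.

**Proposition 11 (Hard priors of order $m$).** Fix $m\le D$. There are $c,C>0$ such that, if $\rho\ge C$ and $0<\omega\le1$, then there are priors $\pi_0,\pi_1$ on $\Sigma^r$ with the following properties.

1. $\mathbb E_{\pi_1}T-\mathbb E_{\pi_0}T\ge c\,e_m(n)\,\omega^{\theta_m}$.
2. The laws $P_0,P_1$ of $(O_1,\dots,O_n)$ under the two priors satisfy $H^2(P_0,P_1)\le\omega$.
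3. $\mathbb V_{\pi_i}T\le C\rho^{-2s/(2s+d)}/n$ for $i=0,1$.
4. Under both priors, every proper marginal of every density is uniform.

*Proof.* Suppose first that $m\ge2$.

*The base point.* There are points $u^0\in\mathbb R^r$ arbitrarily close to $(1,\dots,1)$, and unit vectors $v$, for which the directional derivative $\partial_v^m\nu_0(u^0)$ is nonzero. Otherwise $\nu_0$ would be a polynomial of degree below $m$ near $(1,\dots,1)$, and by analyticity on the whole box.

Let $\bar\chi$ be a smooth function on $[0,1]$ that has integral zero and equals one on $[0,1/2]$. Set
$$f^0_i(x)=1+(u^0_i-1)\prod_{j=1}^d\bar\chi(x_j).$$
Fix $u^0$ close enough to $(1,\dots,1)$ that each $f_i^0$ has Hölder constant at most $1/2$ and takes its values strictly inside $(B',B)$.

*The perturbations.* Let $k=K^d$ be the least $d$-th power of an integer with
$$k\ge\lambda\,(\lambda\rho^m/\omega)^{d/(2ms+(m-1)d)}.$$
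Put $a=c_0LK^{-s}=c_0(\lambda/k)^{s/d}$, where $c_0\le1$ is a small constant. Substitution gives

$$
a^m\asymp e_m(n)\,\omega^{\theta_m},\qquad k\Big(\frac{na^2}k\Big)^m\le c_0^{2m}\omega,\qquad k\ge\lambda\rho^{d/(2s+d)}.\tag{20}
$$

In particular, $na^2/k\le1$, $a\le c_0\rho^{-s/(2s+d)}$, and $k$ is large when $\rho$ is large.

Partition $[0,1/2]^d$ into $k$ equal cubes, and let $h_j$ be $h$ translated and rescaled to the $j$-th cube. For $\tau\in[0,1]^k$, define
$$f^\tau=f^0+a\,v\sum_{j=1}^k\tau_jh_j.$$
The derivatives of order $\ell$ of $\sum_j\tau_jh_j$ are bounded by $CK^\ell$ and have Lipschitz constant at most $CK^{\ell+1}$. Its Hölder constant is therefore at most $CK^s$. So $f^\tau\in\Sigma^r$ for small $c_0$.

All proper marginals of $f^\tau$ are uniform, which is property 4. Under $\pi_i$, let the $\tau_j$ be independent with law $\mu_i$.

*Separation.* Put $G(y)=\int\{\nu_0(u^0+yvh(x))-\nu_0(u^0)\}\,dx$ and $I_0=\int\nu_0(f^0)$. Then
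$$
T(f^\tau)=\phi\Big(I_0+\frac1{2^dk}\sum_jG(a\tau_j)\Big),\qquad G'(0)=0,\qquad G^{(m)}(0)=\partial_v^m\nu_0(u^0)\int h^m\ne0.
$$
By the chain rule,
$$
\frac{\partial^mT(f^\tau)}{\partial\tau_j^m}=\frac{a^m}{2^dk}\Big\{\phi'\Big(\int\nu_0(f^\tau)\Big)G^{(m)}(a\tau_j)+O(1/k)\Big\}.
$$
For small $c_0$ and large $k$, this has the same sign for all $j$ and $\tau$, and its absolute value is at least $ca^m/k$.

Change the laws of $\tau_1,\dots,\tau_k$ from $\mu_0$ to $\mu_1$ one at a time. By (19), each change moves the mean of $T$ by at least $ca^m/k$, always in the same direction. With (20), this gives property 1, after relabelling the priors at the end if necessary.

Since $G'(0)=0$, we also have $|\partial T(f^\tau)/\partial\tau_j|\le Ca^2/k$. The Efron–Stein inequality gives $\mathbb V_{\pi_i}T\le Ca^4/k\le Ca^2/n$, which is property 3.

*Indistinguishability.* Record which cube, if any, contains each of the $rn$ observed points. The law of this record does not depend on $\tau$, because each bump integrates to zero. Given the record, the positions in different cubes are independent under either mixture. The points outside the cubes have the same law under both.

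Suppose cube $j$ contains $N$ points. Given $\tau_j$, their density relative to the uniform law is $\prod_{i=1}^N(1+\tau_jy_i)$. Here $y_i$ is $a$ times a bounded constant times the value of $h_j$ at the $i$-th point. Under the uniform law the $y_i$ are independent and centred, and $|y_i|\le Ca$.

Let $\mathcal L_0$ and $\mathcal L_1$ be the averages of this density over $\mu_0$ and $\mu_1$. The atom of $\mu_0$ at zero gives $\mathcal L_0\ge2^{1-m}$. Expand the product, and use orthogonality and the matching moments. The $\chi^2$ divergence in this cube is at most
$$
2^{m-1}\,\mathbb E_{\rm unif}(\mathcal L_1-\mathcal L_0)^2\le2^{m-1}\sum_{l\ge m}\binom Nl(Ca)^{2l}.
$$

Each point falls in the cube with probability at most $B/k$, so $\mathbb E\binom Nl\le(rnB/k)^l/l!$. The chain rule for KL divergence now gives
$$
H^2(P_0,P_1)\le\mathrm{KL}(P_1\|P_0)\le Ck\sum_{l\ge m}\frac{(Cna^2/k)^l}{l!}\le Ck\Big(\frac{na^2}k\Big)^m\le Cc_0^{2m}\omega.
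$$
The constant $C$ does not depend on $c_0$. Taking $c_0$ small gives property 2.

*The case $m=1$.* Use the base point for $m=2$ and a single cube, and let $F(y)=T(f^0+yvh_1)$. Then $F''(0)=2^{-d}\phi'(I_0)G''(0)\ne0$. So there is a fixed interval on which $|F'|\ge c$ and $f^0+yvh_1\in\Sigma^r$.

Take point masses at two values of $y$ in this interval, at distance $c_0\sqrt{\omega/n}$ from each other. The functional changes by at least $c\sqrt{\omega/n}$. The densities are bounded below, so the KL divergence between the samples is at most $Cc_0^2\omega$. All four properties hold for small $c_0$. ∎

**Proof of Theorem 3.** Apply Proposition 11 independently in each group, with $\omega=\omega_{z,m}/2$ from (17). By subadditivity, the two laws of the full data satisfy $H^2\le1/2$. By (18), the prior means of $\Theta$ differ by at least $c\sum_zw_zb_{z,m}=cR_m$.

For $m=1$ the priors are point masses, so Lemma 9 gives $\mathcal R^*\ge cR_1$. For $m\ge2$, property 3 bounds the prior standard deviations by $CR_1$. Lemma 9 and the case $m=1$ then give
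$$cR_m\le\mathcal R^*+CR_1\le C'\mathcal R^*.\qquad∎$$

**Proof of Corollary 4.** The norm in (10) is at most the corresponding $\ell_1$ norm. For $m>M$, (13) therefore gives
$$R_m\le\sum_zw_z\rho_z^{-\Gamma}\le\sum_zw_z(pn_z)^{-1/2}\le R_1.$$
So the maximum is attained at some $m\le\min(M,D)$. Apply Theorem 3 to these finitely many orders, and use Theorem 2(a). ∎

**Proof of Theorem 5.** Let $c<1$ be the constant in the hypothesis $b\le c\max_me_m(n)$. By (9) and $\theta_m\le1/2$, we have $b^2\le c^2V(b)$. The upper bound follows from Theorem 1, applied with $\Gamma+1$ and with a small constant multiple of $b$.

For the lower bound, choose $m$ with $V_m(b)=V(b)$. By (13), $m\le M$. Let $c_m$ be the constant in property 1 of Proposition 11, and take
$$
\omega=\Big(\frac{4b}{c_me_m(n)}\Big)^{1/\theta_m}=\Big(\frac4{c_m}\Big)^{1/\theta_m}\frac{b^2}{V(b)}.
$$
For small $c$ we have $\omega\le1/8$. The two prior means of $T$ differ by at least $4b$.

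Suppose $\hat T$ has bias at most $b$ and variance at most $S$ throughout $\Sigma^r$. Its means under the two mixtures differ by at least $2b$. Its variance under each is at most $S+2b^2+2v^2$, where $v^2=C\rho^{-2s/(2s+d)}/n$. Lemma 9(a) gives $4b^2\le8\omega(S+2b^2+2v^2)$, and hence
$$S\ge\frac{b^2}{4\omega}-2v^2.$$
The first term is a constant multiple of $V(b)$. Since $V(b)\ge1/n$, the second is at most half of the first when $\rho$ is large. ∎

**Proof of Theorem 6(b) and (c).** For each fixed $m$, Theorem 3 gives
$$\mathcal R^*\ge c_m(P\rho^m)^{-\theta_m}=P^{-\theta_m-o(1)}.$$
Since $\theta_m\to s/(2s+d)$, part (b) follows.

For (c), fix $y_0>0$ such that $f^\tau=1+y_0\tau h$ belongs to $\Sigma(s,1,B',B)$ for all $\tau\in[0,1]$. Let $m$ be the even number in $\{n+1,n+2\}$. In each group, draw $\tau$ independently from $\mu_i$. The likelihood of a group is a polynomial of degree at most $n<m$ in $\tau$, so the data have the same law under both priors.

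By Jensen's inequality,
$$
\frac{d^m}{d\tau^m}\int f^\tau\log f^\tau=(m-2)!\,y_0^m\int\frac{h^m}{(f^\tau)^{m-1}}\ge(m-2)!\,\big(y_0\|h\|_2/B\big)^m .
$$
By (19) and $m!\ge(m/e)^m$, the prior means of $\Theta$ differ by at least $e^{-Cn}$. The prior standard deviations are at most $Cp^{-1/2}$. Lemma 9 gives $\mathcal R^*\ge e^{-Cn}/4-Cp^{-1/2}$, which proves (c). ∎

## E An Illustrative Example: The Entropy of a Long Markov Chain

The groups need not be independent for the same rates to apply. Let $(Y_0,\dots,Y_p)$ be a Markov chain on $[0,1]$, not necessarily homogeneous. Assume that the density of each pair $(Y_{z-1},Y_z)$ lies in $\Sigma$, with $d=2$ and $L$ fixed. We observe $n$ independent trajectories and wish to estimate the entropy per step,
$$\Theta=\frac1p\sum_{z=1}^pH(Y_z\mid Y_{z-1}).$$

**Corollary 12.** Fix $\Gamma\ge1$. For large $n$ and all $p\le n^\Gamma$, the minimax root mean squared error for $\Theta$ is of order
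$$\max_{m\ge1}\ (pn^m)^{-ms/(2ms+2m-2)}.$$

*Proof.* Each summand has the form (2) with $\nu=-u_1\log(u_1/u_2)$, where $u_1$ is the pair density and $u_2$ is its first marginal. So $D=\infty$. Since $L$ is fixed, the growth condition of Corollary 4 holds with $\Gamma+1$.

For the upper bound, use the estimator $\hat\Theta$ of Theorem 2(a). Its bias bound is unchanged. Each pair density is at least $c=B'/B^2$ times the product of its marginals. It is therefore a mixture of this product, with weight $c$, and another coupling of the same marginals. Hence the maximal correlation of $Y_{z-1}$ and $Y_z$ is at most $1-c$.

The maximal correlation between two vectors formed from independent pairs equals the largest maximal correlation of a single pair [21]. So the same bound holds for the vectors of $n$ observations at times $z-1$ and $z$. These vectors form a Markov chain, and composing conditional expectations gives
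$$
\big|\mathrm{Cov}(\hat T^{(z)},\hat T^{(z')})\big|\le(1-c)^{|z-z'|-1}\max_z\mathbb V\hat T^{(z)}\qquad(z\ne z').
$$
The variance bound in the proof of Theorem 2(a) thus changes only by a constant factor.

For the lower bound, let the pairs $(Y_0,Y_1),(Y_2,Y_3),\dots$ be independent, with densities drawn from the priors of Proposition 11. If $p$ is even, let $Y_p$ be an independent uniform variable. By property 4, every other consecutive pair has the uniform density and contributes zero to $\Theta$. The proofs of Theorem 3 and Corollary 4 now apply to $\lceil p/2\rceil$ independent groups with weights $1/p$. ∎
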